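# Optimal lazy sampling beyond size-biased order for power-law random probability measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A lazy sampler for a discrete random probability measure (RPM) instantiates $M_n$ atoms to produce $n$ draws with $K_n$ distinct values. Bloem-Reddy et al. proved that $M_n=K_n$ for all $n$ is achievable exactly when the atoms come in size-biased order. We ask how well the best sampler does in other orders. For every RPM and every order, the least probability of ever wasting an atom is a total variation distance. Now let the weights $p_j$ follow a power law of index $\alpha\in(0,1)$, and let the atoms be ordered asymptotically by $Z_j/p_j$, with $Z_j$ i.i.d. and $\mathbb E Z_1^{-\alpha}<\infty$. We find the smallest almost sure limit of $M_n/K_n$ over all exact samplers. We also prove that stick-breaking with independent $\mathrm{Beta}(a,\theta+ic)$ factors, $a,c>0$, gives such an order. Its optimal overhead is an explicit constant factor for $a+c\le1$ and an explicit power of $n$ for $a+c>1$. Cost is measured throughout in atoms, not in arithmetic operations.

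&nbsp;

A program that samples from a nonparametric prior can hold only finitely many of its atoms. It therefore generates them one at a time, in an order dictated by a stick-breaking or series representation. Bloem-Reddy et al. [1, Theorem 1] showed that every generated atom is used by the sample if and only if the order is the size-biased order induced by that sample. Many priors are specified in other orders. For these, the theorem says that some waste is unavoidable, but not how much. The usual method, recursive coin-flipping, does not answer this question, since it is very wasteful even in cases where no waste is necessary.

This paper makes the theorem quantitative. Theorem 1 gives the least probability of waste for an arbitrary representation, and contains the result of [1] as the case of probability zero. Theorem 2, the main result, gives the optimal limit of $M_n/K_n$ for power-law RPMs ordered by asymptotically independent arrival times of the form $Z_j/p_j$. Theorem 3 shows that beta stick-breaking with linearly growing second parameter has this structure. Within that family, the Pitman–Yor process (PYP) lies on the boundary between constant and polynomial overhead, and the optimal sampler always beats coin-flipping by a power of $n$.

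## 1 Representations, samplers and their cost

Let $\mathbf P=\sum_j p_j\delta_{\Omega_j}$ be an RPM on a standard Borel space, with distinct locations and weights $p_1\ge p_2\ge\dots>0$. Ties are broken by a fixed Borel ordering of the locations.

A *representation* is a random permutation $\pi$ of $\mathbb N$ with a specified conditional law given $\mathbf P$. The $i$th atom to be instantiated is $(p_{\pi(i)},\Omega_{\pi(i)})$. A *sampler* for the representation is a joint law of $(\mathbf P,\pi,\mathbf X)$ under which $(\mathbf P,\pi)$ has the specified law and, given $\mathbf P$, the sequence $\mathbf X=(X_1,X_2,\dots)$ is i.i.d. from $\mathbf P$. Its cost is
$$M_n=\max\{i:\Omega_{\pi(i)}\in\{X_1,\dots,X_n\}\}\ \ge\ K_n=\#\{X_1,\dots,X_n\}.$$

Any exact program that follows the order $\pi$ defines a sampler and instantiates at least $M_n$ atoms. Conversely, any sampler can be run with exactly $M_n$ atoms: at step $n$, draw the position of $X_n$, and the missing atoms up to that position, from their conditional law given the past. We do not charge for evaluating these conditional laws.

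**Coin-flipping.** Here $\mathbf X$ and $\pi$ are conditionally independent given $\mathbf P$.

**The sampler of [1].** Let $\tilde\pi$ list the atoms in order of first appearance in $\mathbf X$. Given $\mathbf P$, this is a size-biased permutation. If the representation has that law, one can take $\pi=\tilde\pi$, and then $M_n=K_n$. The saving comes from the dependence between $\mathbf X$ and $\pi$, and this dependence is what we optimize.

### 1.1 The laziest sampler for a given order

Let $\Delta_k$ be the total variation distance between the laws of $(\mathbf P,(\pi(i))_{i>k})$ and $(\mathbf P,(\tilde\pi(i))_{i>k})$.

**Theorem 1.** *For every RPM, representation and sampler,*
$$\mathbb P[\,M_n>K_n\text{ for some }n\text{ with }K_n\ge k\,]\ \ge\ \Delta_k,\qquad k\ge1 .$$
*Every representation has a sampler that attains equality for all $k$ at once.*

A permutation is determined by its values after the first, so $\Delta_1=0$ exactly when the representation is size-biased. This recovers [1, Theorem 1]. Finite supports are covered by listing dummy atoms of weight zero last in both orders. Theorem 1 is a short consequence of Goldstein's maximal coupling [6]. Finding the amount of waste takes more work.

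Say that $\mathbf P$ has *index* $\alpha\in(0,1)$ if, for some random $D\in(0,\infty)$,
$$A(t):=\#\{j:p_j\ge1/t\}\sim Dt^\alpha\quad\text{a.s. as }t\to\infty. \tag{1}$$
*Arrival times* for $\pi$ are positive random variables $T_j$ with $T_{\pi(1)}\le T_{\pi(2)}\le\cdots$. Let $F$ be the distribution function of a random variable $Z>0$. The representation has *profile* $F$ if some extension of the probability space carries arrival times, and i.i.d. $Z_j\sim F$ independent of $\mathbf P$, such that
$$p_jT_j/Z_j\to1\quad\text{a.s.} \tag{2}$$
The size-biased order has an exponential profile, and the decreasing order has profile $Z=1$. With $\inf\emptyset=\infty$, define
$$\lambda=\inf\{l>0:F(lx)\ge1-e^{-x}\text{ for all }x>0\},\qquad 
\rho=\frac{\lambda^\alpha\,\mathbb E Z^{-\alpha}}{\Gamma(1-\alpha)} . \tag{3}$$
Thus $\lambda$ is the least mean of an exponential variable that stochastically dominates $Z$.

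We say that the *optimal cost has order $n^\chi$* if $n^\chi/M_n$ is tight for every sampler and $M_n/n^\chi$ is tight for some sampler.

**Theorem 2.** *Let $\mathbf P$ have index $\alpha\in(0,1)$, and let the representation have a profile $F$ with $\mathbb E Z^{-\alpha}<\infty$.*

*(a) Every sampler satisfies*
$$\liminf_{n\to\infty}M_n/K_n\ge\rho\quad\text{a.s.},$$
*and some sampler satisfies $M_n/K_n\to\rho$ a.s. Here $\rho\in[1,\infty]$, and $\rho=1$ if and only if $F$ is exponential.*

*(b) Suppose that $F(z)\asymp z^\kappa$ as $z\downarrow0$ for some $\kappa>1$, and that $\mathbb Ee^{\varepsilon Z}<\infty$ for some $\varepsilon>0$. Then the optimal cost has order $n^\chi$, where*
$$\chi=\frac{\alpha(\kappa-\alpha)}{\kappa(1-\alpha)} .$$

One sampler attains both bounds, and it does not need to know $n$ in advance. To describe it, make the draws at the points $\sigma_1<\sigma_2<\cdots$ of a unit Poisson process independent of $(\mathbf P,\mathbf X)$. Let $\tau_j$ be the first time that atom $j$ is drawn. Given $\mathbf P$, the $\tau_j$ are independent exponentials with rates $p_j$. Conversely, any such $\tau_j$ yield an exact sample: draw atom $j$ at time $\tau_j$, and afterwards at the points of a fresh Poisson process of rate $p_j$.

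Suppose that the arrival times are independent given $\mathbf P$, with distribution functions $F_j$. The *quantile sampler* is the coupling
$$T_j=F_j^{-1}(1-e^{-p_j\tau_j}),\qquad F_j^{-1}(u)=\inf\{s:F_j(s)\ge u\}. \tag{4}$$
For Theorem 2 we apply it to the times $Z_j/p_j$. It also has a non-asymptotic guarantee, which needs neither a power law nor a profile. Let
$$S(t)=\max\{T_j:\tau_j\le t\},\qquad\max\emptyset=0,$$
be the arrival time up to which atoms are required by time $t$.

**Proposition 1.** *Let $\mathbf P$ be any discrete RPM, with arrival times that are independent given $\mathbf P$. For every coupling $\mathbb P$ of $(T_j)$ and $(\tau_j)$, and all $s,t>0$, the quantile sampler satisfies*
$$\mathbb P_{\rm qu}[S(t)\le s\mid\mathbf P]\ \ge\ \mathbb P[S(2t)\le s\mid\mathbf P]^2 .$$

So the quantile sampler exceeds a given budget with at most twice the probability of any competitor that runs twice as long. These three results are proved in Appendix A.

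### 1.2 Related work

**Orders without waste.** The closest result is [1, Theorem 1]. Pitman [13] characterized the weight sequences that are invariant under size-biased permutation, including those with independent stick-breaking factors. Gil-Leyva et al. [5] study Markov factors. These results concern when the waste can be zero.

**Costs of particular samplers.** For coin-flipping in the PYP, [1] determines when $\mathbb EM_1<\infty$, and Pitman and Yakubovich [14] find the limit law of $M_n/n^{\alpha/(1-\alpha)}$. The truncation bounds of Campbell et al. [2] and the exact augmentation of Mena et al. [11] also use labels that are i.i.d. given the ordered weights. Franzolini and Gaffi [3] bound the overhead of posterior slice sampling for the Dirichlet process. We know of no earlier work that optimizes over the coupling between sample and order.

**Tools.** Exponential arrival times appear in Perman, Pitman and Yor [12]. Series representations with general arrival times are due to Lee, Miscouridou and Caron [9]. The asymptotics of $K_n$ go back to Karlin [8]. Proposition 1 uses the classical Hellinger bound for product measures. The last step of the profile construction in Appendix B adapts sequential coupling, as in Marton [10]. Comparing point processes through one-point conditional laws is also a known idea [4].

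## 2 Series and stick-breaking representations

**Series representations.** Take a completely random measure whose normalization has index $\alpha$, such as a generalized gamma process with discount $\alpha$. List its jumps $w_j$ by increasing $Z_j/w_j$, as in [9]. Then (2) holds with equality, after rescaling time by the total mass.

For uniform $Z$ we get $\rho=1/\Gamma(2-\alpha)<1.13$. This order is not size-biased, but its asymptotic overhead is below 13% for every $\alpha$. Appendix C gives an explicit algorithm attaining $\rho$ whenever $F$ is continuous and $\rho<\infty$.

For the gamma arrival times of [9] with shape $\kappa>1$, part (b) applies. For the normalized inverse Gaussian process, where $\alpha=1/2$, the optimal cost has order $n^{1-1/(2\kappa)}$.

**Stick-breaking.** Fix $a,c>0$ and $\theta>-c$, and consider the following priors from the class of Ishwaran and James [7]:
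$$V_i\sim\mathrm{Beta}(a,\theta+ic)\text{ independently},\qquad R_i=\prod_{l\le i}(1-V_l),\qquad W_i=V_iR_{i-1}. \tag{5}$$
The $i$th atom has weight $W_i$. Its location is drawn independently from a non-atomic base measure. The PYP with positive discount is the case $a+c=1$.

**Theorem 3.** *Put $\alpha=c/(a+c)$. The RPM (5) has index $\alpha$, and its stick-breaking order has profile $\mathrm{Gamma}(a+\alpha,1)$. Consequently:*

*(a) If $a+c\le1$, the optimal almost sure limit of $M_n/K_n$ is*
$$\rho=\frac{\Gamma(a)}{\Gamma(a+\alpha)\,\Gamma(1-\alpha)} .$$
*It equals $1$ only when $a+c=1$.*

*(b) If $a+c>1$, the optimal cost has order $n^{c/(a+\alpha)}$, whereas $K_n$ has the smaller order $n^{c/(a+c)}$.*

*The same conclusions hold for any law of $(W_i)$ that is absolutely continuous with respect to (5).*

The proof is in Appendix B, which also shows that $R_m\sim Lm^{-a/c}$ for a random $L\in(0,\infty)$. Coin-flipping has $\mathbb P[M_n\le m\mid (W_i)]=(1-R_m)^n$, so its cost has order $n^{a/c\,\cdot\,(c/a)^2}=n^{c/a}$. This is polynomially worse than optimal throughout the family. In each of the following examples $K_n$ has order $\sqrt n$.

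| Law of $V_i$ | Coin-flipping | Optimal sampler |
|---|---|---|
| $\mathrm{Beta}(1/4,\theta+i/4)$ | order $n$ | $M_n/K_n\to1.669\ldots$ |
| $\mathrm{Beta}(1/2,\theta+i/2)$ | order $n$ | $M_n=K_n$, by [1] |
| $\mathrm{Beta}(1,\theta+i)$ | order $n$ | order $n^{2/3}$ |

**Future directions.** For $a+c\ne1$, the optimal sampler in Theorem 3 is built from conditional distributions, and we do not give an efficient implementation. In the polynomial regime we determine the order of the optimal cost, but not a limit law. Stick-breaking laws that are singular with respect to (5) are not covered by Theorem 3.

## A Proofs

We use Goldstein's theorem ([6]; see also [15, Chapter 4]). It says that any two random sequences $Y,Y'$ in a standard Borel space can be coupled so that, for every $k\ge0$,
$$\mathbb P[Y_i\ne Y_i'\text{ for some }i>k]=d_{\rm TV}(Y_{>k},Y'_{>k}).$$
Here $Y_{>k}=(Y_i)_{i>k}$, and $d_{\rm TV}$ compares laws.

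**Lemma 1.** *Given laws of $(\mathbf P,Y)$ and $(\mathbf P,Y')$ with the same first marginal, there is a coupling with a common $\mathbf P$ such that, for every $k$,*
$$\mathbb P[Y_i\ne Y_i'\text{ for some }i>k]=d_{\rm TV}\big((\mathbf P,Y_{>k}),(\mathbf P,Y'_{>k})\big).$$

*Proof.* Apply Goldstein's theorem to $(\mathbf P,Y_i)_i$ and $(\mathbf P,Y'_i)_i$. On the event that these sequences eventually agree, the two copies of $\mathbf P$ are equal. Their laws restricted to the complementary event are therefore also equal. On that event, replace the coupling by the one that makes the two restricted laws conditionally independent given a common $\mathbf P$. This preserves the marginals and cannot increase the left side. The left side is never smaller than the right side, so equality persists. □

*Proof of Theorem 1.* Almost surely $K_n$ takes every positive integer value. When $K_n=l$, we have $M_n=K_n$ exactly when $\{\pi(1),\dots,\pi(l)\}=\{\tilde\pi(1),\dots,\tilde\pi(l)\}$. These sets agree for all $l\ge k$ exactly when $\pi(i)=\tilde\pi(i)$ for all $i>k$. The lower bound is thus the coupling inequality. To attain it, couple $\pi$ and $\tilde\pi$ by Lemma 1, and draw $\mathbf X$ from its conditional law given $(\mathbf P,\tilde\pi)$. □

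*Proof of Proposition 1.* Condition on $\mathbf P$. Put $v_j=F_j(s)$, $u_j=1-e^{-2tp_j}$ and $J=\{j:v_j<1-e^{-tp_j}\}$. Under (4), the events $\{\tau_j\le t,\ T_j>s\}$ are independent, with probabilities $d_j=(1-e^{-tp_j}-v_j)_+$. Hence
$$\mathbb P_{\rm qu}[S(t)\le s]=\prod_j(1-d_j)=\prod_{j\in J}(v_j+e^{-tp_j}). \tag{6}$$

Now take any coupling and a finite set $J'\subset J$. The vectors $x=(1\{\tau_j\le2t\})_{j\in J'}$ and $y=(1\{T_j\le s\})_{j\in J'}$ have product Bernoulli laws $\mu$ and $\nu$, with parameters $u_j$ and $v_j$. The event $S(2t)\le s$ forces $x\le y$ coordinatewise. Since $v_j<u_j$, the ratio $\nu/\mu$ is decreasing, so $B=\{\nu<\mu\}$ is an increasing set. Thus $x\le y$ implies $x\notin B$ or $y\in B$, and
$$\mathbb P[S(2t)\le s]\le\mu(B^c)+\nu(B)=\sum\min(\mu,\nu)\le\sum\sqrt{\mu\nu}
=\prod_{j\in J'}\Big(\sqrt{u_jv_j}+\sqrt{(1-u_j)(1-v_j)}\Big).$$
Write $\sqrt{v_j}=\sin\phi$ and $e^{-tp_j}=\sin\psi$, with $\phi,\psi\in[0,\pi/2]$. The $j$th factor is then $\sin(\phi+\psi)$, and
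$$\sin^2(\phi+\psi)=\sin^2\phi+\sin\psi\,\sin(2\phi+\psi)\le v_j+e^{-tp_j}.$$
Square the product bound, let $J'\uparrow J$, and compare with (6). □

We will use the following strong law.

**Lemma 2.** *Let $N(s)$ be nondecreasing in $s$ and, for each $s$, a sum of independent indicators. If $\mathbb EN(s)\sim Cs^\alpha$ with $C,\alpha>0$, then $N(s)\sim Cs^\alpha$ a.s.*

*Proof.* The variance is at most the mean. Chebyshev's inequality and Borel–Cantelli give the claim along $s=q^k$ for each $q>1$. Use monotonicity and let $q\downarrow1$. □

*Proof of Theorem 2.* Put $T_j^\circ=Z_j/p_j$. In this proof $S(t)=\max\{T^\circ_j:\tau_j\le t\}$.

Given an arbitrary sampler, adjoin $(T_j,Z_j)_j$ from its conditional law given $(\mathbf P,\pi)$, and adjoin independent Poisson times. To construct the optimal sampler, start instead from the space in (2). Let $h(x)=F^{-1}(1-e^{-x})$. By randomizing within the atoms of $F$, choose i.i.d. standard exponentials $\xi_j$, independent of $\mathbf P$, with $Z_j=h(\xi_j)$. Generate $\mathbf X$ from $\tau_j=\xi_j/p_j$. This is the quantile sampler for $(T^\circ_j)$. In both cases $\sigma_n/n\to1$ a.s. From now on we condition on $\mathbf P$.

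*Reduction to $S$.* Let $\Psi(s)=\#\{j:T_j^\circ\le s\}$, whose mean is $\mathbb EA(s/Z)$. Since $A$ vanishes on $(0,1)$, (1) shows that $A(t)/t^\alpha$ is bounded. Dominated convergence and Lemma 2 give
$$\Psi(s)\sim C_Fs^\alpha\quad\text{a.s.},\qquad C_F=D\,\mathbb EZ^{-\alpha}. \tag{7}$$
By (2), the counting function of $(T_j)$ has the same asymptotics. Also $\#\{l:T_l<T_j\}<\pi^{-1}(j)\le\#\{l:T_l\le T_j\}$. Hence $\pi^{-1}(j)\sim C_F(T_j^\circ)^\alpha$ as $j\to\infty$. Applying (7) with exponential $Z$ to $K_n=\#\{j:\tau_j\le\sigma_n\}$, we conclude that every sampler satisfies
$$M_n\sim C_F\,S(\sigma_n)^\alpha,\qquad K_n\sim D\,\Gamma(1-\alpha)n^\alpha\qquad\text{a.s.} \tag{8}$$

*Part (a), lower bound.* Fix $0<l<\lambda$. There is $x>0$ with $F(lx)<1-e^{-x}$. By right-continuity, $F(lx')<1-e^{-x}$ for some $x'>x$. For integers $m$, let $J_m=\{j:x\le mp_j<x'\}$. By (1), $|J_m|\asymp m^\alpha$. For $j\in J_m$,
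$$\mathbb P[\tau_j\le m]\ge1-e^{-x}>F(lx')\ge\mathbb P[T_j^\circ\le lm].$$
Each of the families $(\tau_j)$ and $(T_j^\circ)$ consists of independent variables, however the two are coupled. Apply Hoeffding's inequality and Borel–Cantelli to each family separately. Almost surely, for all large $m$,
$$\#\{j\in J_m:\tau_j\le m\}>\#\{j\in J_m:T_j^\circ\le lm\},$$
and therefore $S(m)>lm$. Letting $l\uparrow\lambda$ gives $\liminf S(t)/t\ge\lambda$. By (8), $\liminf M_n/K_n\ge\rho$.

*Part (a), attainment.* If $\lambda=\infty$, nothing more is needed. Otherwise $h(x)\le\lambda x$ for all $x$, because $h(x)\le z$ is equivalent to $1-e^{-x}\le F(z)$. So the quantile sampler has $T^\circ_j\le\lambda\tau_j$ and $S(t)\le\lambda t$. By (8), $M_n/K_n\to\rho$.

The inequality $h(\xi_1)\le\lambda\xi_1$ also gives $\mathbb EZ^{-\alpha}\ge\lambda^{-\alpha}\Gamma(1-\alpha)$. Equality holds exactly when $h(\xi_1)=\lambda\xi_1$ a.s., that is, when $F$ is exponential.

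*Part (b).* Put $\omega=\chi/\alpha>1$. Fix $y>0$ and set
$$s=yt^\omega,\qquad q=(t/s^\kappa)^{1/(\kappa-1)}=y^{-\kappa/(\kappa-1)}\,t^{-1/(1-\alpha)} .$$
As $t\to\infty$, we have $s/t\to\infty$, $tq\to0$ and $sq=(t/s)^{1/(\kappa-1)}\to0$. Moreover $tq^{1-\alpha}=y^{-\zeta}$, where $\zeta=\kappa(1-\alpha)/(\kappa-1)>0$. We estimate $d_j=(1-e^{-tp_j}-F(sp_j))_+$ for large $t$. The positive constants below may depend on $\mathbf P$ and $F$, but not on $y$ or $t$.

The assumptions on $F$ give $h(x)\le C_1\max(x^{1/\kappa},x)$. If $d_j>0$, then $h(tp_j)>sp_j$. Once $s/t>C_1$, this forces $C_1(tp_j)^{1/\kappa}>sp_j$, and so $p_j\le C_2q$. In every case $d_j\le tp_j$.

In the other direction, suppose $p_j\le C_3q$, with $C_3$ small enough. For large $t$,
$$F(sp_j)\le C_4(sp_j)^\kappa=C_4\,tp_j\,(p_j/q)^{\kappa-1}\le tp_j/4,\qquad 1-e^{-tp_j}\ge tp_j/2 .$$
Hence $d_j\ge tp_j/4$.

By (1), $p_j\sim(D/j)^{1/\alpha}$, so $\sum_{p_j\le r}p_j\asymp r^{1-\alpha}$ as $r\downarrow0$. For all large $t$ we obtain
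$$C_5\,y^{-\zeta}\le\sum_jd_j\le C_6\,y^{-\zeta}.$$
By (6) and Proposition 1,
$$\mathbb P_{\rm qu}[S(t)>yt^\omega]\le C_6\,y^{-\zeta},\qquad 
\mathbb P[S(2t)\le yt^\omega]\le\exp(-C_5\,y^{-\zeta}/2),$$
where the second bound holds for every sampler. Let $t\to\infty$, and then let $y\to\infty$ in the first bound and $y\to0$ in the second. Since $n/2\le\sigma_n\le2n$ eventually, (8) gives both tightness statements conditionally on $\mathbf P$. Reverse Fatou and bounded convergence remove the conditioning. □

## B Analysis of the beta stick-breaking order

Write
$$\gamma=a+c,\qquad\beta=a/c,\qquad\kappa=a+\alpha,$$
so that $\beta+1=1/\alpha$ and $(\beta\gamma+1)/(\beta+1)=\kappa$. In this appendix $F$ is the $\mathrm{Gamma}(\kappa,1)$ distribution function.

Let $G_i$ be i.i.d. $\mathrm{Gamma}(\gamma,1)$ variables, independent of the sticks and locations. Define arrival times by
$$t_0=0,\qquad t_i=\sum_{l\le i}G_l/R_{l-1},\qquad T_{\pi(i)}=t_i .$$
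These need not be independent given $\mathbf P$. We compute the law of one of them given all the others, and show that its quantiles are uniformly close to rescaled gamma quantiles. We then extract exactly independent variables $Z_j$.

For each $j$, define a measure $\nu_j$ on $(0,\infty)$ as follows. If $u<v$ are consecutive points of $\{0\}\cup\{T_l:l\ne j\}$, put
$$\nu_j(dt)=\Big(\frac{(t-u)(v-t)}{v-u}\Big)^{\gamma-1}dt\quad\text{on }(u,v),\qquad\text{so that}\quad\nu_j(u,v)=B(\gamma,\gamma)(v-u)^\gamma . \tag{9}$$

**Lemma 3.** *Given $\mathbf P$ and $(T_l)_{l\ne j}$, the law of $T_j$ is proportional to $e^{-p_jt}\nu_j(dt)$.*

*Proof.* Substituting $V_i=w_i/R_{i-1}$ in (5), the density of $(W_1,\dots,W_m)$ is proportional to
$$R_m^{\theta+mc-1}\prod_{i\le m}w_i^{a-1}R_{i-1}^{-\gamma}.$$
Given the weights, $t_i-t_{i-1}$ is gamma with shape $\gamma$ and rate $R_{i-1}$. Its normalizing constant cancels $R_{i-1}^{-\gamma}$. Also $\sum_{i\le m}R_{i-1}(t_i-t_{i-1})=R_mt_m+\sum_{i\le m}w_it_i$. So the density of $(W_i,t_i)_{i\le m}$ is proportional to
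$$R_m^{\theta+mc-1}e^{-R_mt_m}\prod_{i\le m}w_i^{a-1}e^{-w_it_i}(t_i-t_{i-1})^{\gamma-1}. \tag{10}$$
The later weights and times depend on these only through $(R_m,t_m)$.

Condition on $\mathbf P$ and $(\pi(i),t_i)_{i\ge m}$. This determines the set $I=\{\pi(1),\dots,\pi(m-1)\}$. Apart from the factors $e^{-w_it_i}$, the expression (10) and its domain are symmetric in $w_1,\dots,w_{m-1}$. Hence $(T_l)_{l\in I}$ has a conditional density on $(0,t_m)^I$ proportional to
$$\prod_{l\in I}e^{-p_lT_l}\prod_{i\le m}(t_i-t_{i-1})^{\gamma-1},$$
where $t_1,\dots,t_{m-1}$ are its order statistics. Inserting a point $t$ in a gap $(u,v)$ multiplies the second product by the density in (9). This proves the claim for the conditional law restricted to $\{j\in I\}$. That event says that $T_j$ lies below the $(m-1)$th smallest of the other times. Let $m\to\infty$. □

**Lemma 4.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mu$ be a measure on $(0,\infty)$ such that*
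$$|\mu(0,y]/y^\kappa-1|\le\delta\quad\text{for all }y\ge\delta. \tag{11}$$
*Then, for every $x>0$,*
$$u=\frac{\int_{(0,1]}e^{-xy}\mu(dy)}{\int_{(0,\infty)}e^{-xy}\mu(dy)}\quad\text{satisfies}\quad|F^{-1}(u)/x-1|\le\varepsilon .$$

*Proof.* Otherwise there are counterexamples $(\mu_m,x_m,u_m)$ with $\delta_m\to0$ and $x_m\to x\in[0,\infty]$. We show that $F^{-1}(u_m)\sim x_m$, which is a contradiction.

Suppose $x<\infty$. The denominator equals
$$\int_0^\infty x_me^{-x_my}\mu_m(0,y]\,dy=(1+o(1))\Gamma(\kappa+1)x_m^{-\kappa}+O(\delta_m^\kappa)\sim\Gamma(\kappa+1)x_m^{-\kappa}.$$
By weak convergence on $[0,1]$, the numerator is asymptotic to
$$\int_0^1e^{-x_my}\,d(y^\kappa)=\Gamma(\kappa+1)x_m^{-\kappa}F(x_m).$$
Thus $u_m\sim F(x_m)$. If $x>0$, use the continuity of $F^{-1}$. If $x=0$, use $F^{-1}(u)\sim(\Gamma(\kappa+1)u)^{1/\kappa}$ as $u\downarrow0$.

Suppose $x=\infty$, and fix $b\in(0,1)$. For large $m$, the masses $\mu_m(0,b]$ and $\mu_m(1,1+b]$ are bounded away from zero, and $e^{-x_my}\le e^{-x_m}e^{1-y}$ for $y\ge1$. So, for a constant $C$ depending on $b$,
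$$C^{-1}e^{-bx_m}\le\int_{(0,1]}e^{-x_my}d\mu_m\le C,\qquad 
C^{-1}e^{-(1+b)x_m}\le\int_{(1,\infty)}e^{-x_my}d\mu_m\le Ce^{-x_m}.$$
As $b$ is arbitrary, $-\log(1-u_m)\sim x_m$. Finally, $F^{-1}(u)\sim-\log(1-u)$ as $u\uparrow1$. □

**Lemma 5.** *Almost surely $k^\beta R_k\to L\in(0,\infty)$, and $\mathbf P$ has index $\alpha$. Moreover, define $\mu_i(0,y]=\nu_{\pi(i)}(0,yt_i]/\nu_{\pi(i)}(0,t_i]$. Then for every $\delta>0$,*
$$\sum_i\mathbb P[\mu_i\text{ violates (11)}]<\infty .$$

*Proof.* Let $Y_l=-\log(1-V_l)$. In terms of the digamma function $\psi$, its $r$th cumulant is
$$(-1)^r\big[\psi^{(r-1)}(\theta+lc)-\psi^{(r-1)}(a+\theta+lc)\big].$$
So $\mathbb EY_l=\beta/l+O(l^{-2})$, the variance is $O(l^{-2})$, and the fourth cumulant is $O(l^{-4})$. It follows that $\sum_l(Y_l-\mathbb EY_l)$ converges a.s., that $L$ exists, and that
$$\log(k^\beta R_k/L)=\sum_{l>k}(Y_l-\mathbb EY_l)+O(1/k). \tag{12}$$

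*The index.* The variables $iV_i$ have bounded means and converge in law to $G/c$, where $G\sim\mathrm{Gamma}(a,1)$. The count $\#\{i:V_ii^{-\beta}\ge1/s\}$ therefore has mean
$$\sum_i\mathbb P[iV_i\ge i^{1/\alpha}/s]\sim s^\alpha\int_0^\infty\mathbb P[G/c\ge z^{1/\alpha}]\,dz .$$
Here we put $i=\lceil zs^\alpha\rceil$ and use dominated convergence, with the integrable Markov bound $\min(1,Cz^{-1/\alpha})$. Lemma 2 and $W_i\sim LV_ii^{-\beta}$ now give (1).

*A likely event.* Let $H_i(\eta)$ be the event that, for all $k\ge\eta i$, the three ratios
$$\frac{k^\beta R_k}{L},\qquad\frac{\sum_{l\le k}G_l}{k\gamma},\qquad\frac{\sum_{l\le k}G_l^\gamma}{k\,\mathbb EG_1^\gamma}$$
lie in $[1-\eta,1+\eta]$. The tail sums in (12) and the two centered averages are reverse martingales with fourth moments $O(k^{-2})$. Doob's inequality gives $\mathbb P[H_i(\eta)^c]=O(i^{-2})$ for each fixed $\eta$. It thus suffices to find $\eta$ and $i_0$ such that $H_i(\eta)$ implies (11) for $\mu_i$ whenever $i\ge i_0$.

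*The deterministic implication.* If there were no such $\eta$ and $i_0$, there would be a sequence of realizations in $H_i(\eta)$ violating (11), with $\eta\to0$ and $\eta i\to\infty$. Along this sequence, for each fixed $b>0$ and uniformly in $k\ge bi$,
$$t_k\sim\frac{\gamma\,k^{\beta+1}}{(\beta+1)L},\qquad
\Lambda_k:=\sum_{l\le k}\Big(\frac{G_l}{R_{l-1}}\Big)^\gamma\sim\frac{\mathbb EG_1^\gamma\;k^{\beta\gamma+1}}{(\beta\gamma+1)L^\gamma}. \tag{13}$$
To see this, divide $\{1,\dots,k\}$ into a fixed number $q$ of consecutive blocks of nearly equal length. The block sums of $G_l$ and $G_l^\gamma$ are asymptotic to their means. Within a block, the increasing sequence $1/R_{l-1}$ lies between its values at the block boundaries, which $H_i(\eta)$ controls. For the first block, use zero as the lower bound. This gives upper and lower Riemann sums for $\int_0^1z^\beta dz$ and $\int_0^1z^{\beta\gamma}dz$. Letting $q\to\infty$ proves (13).

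Choose $b<1$ with $b^{\beta+1}<\delta$. By (13), uniformly in $k\ge bi$,
$$\Lambda_k/\Lambda_i\sim(t_k/t_i)^\kappa,\qquad t_{k+2}\sim t_k,\qquad\Lambda_{i+1}-\Lambda_{i-1}=o(\Lambda_i).$$
Deleting $t_i$ merges two gaps and leaves the others unchanged. So (9) gives
$$\frac{\nu_{\pi(i)}(0,t_k]}{B(\gamma,\gamma)}=\begin{cases}\Lambda_k,&k<i,\\ \Lambda_k+O(\Lambda_{i+1}-\Lambda_{i-1}),&k>i.\end{cases}$$
Eventually, every $yt_i$ with $y\ge\delta$ lies between two consecutive points of $\{t_k:k\ge bi,\ k\ne i\}$. By monotonicity, $\nu_{\pi(i)}(0,yt_i]\sim B(\gamma,\gamma)\Lambda_iy^\kappa$ uniformly in $y\ge\delta$, and likewise at $y=1$. Hence (11) eventually holds, a contradiction. □

*Proof of Theorem 3.* Lemma 5 gives the index.

*The profile.* Define
$$U_j'=\frac{\int_0^{T_j}e^{-p_jt}\nu_j(dt)}{\int_0^\infty e^{-p_jt}\nu_j(dt)} .$$
By Lemma 3, $U'_j$ is uniform and independent of $(\mathbf P,(T_l)_{l\ne j})$. Also $U'_{\pi(i)}$ is the number $u$ of Lemma 4 for $\mu=\mu_i$ and $x=W_it_i$. The number of atoms at which the conclusion of that lemma fails is the same whether we index them by $i$ or by $j$. Lemmas 4 and 5 therefore give, for every $\varepsilon>0$,
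$$\sum_j\mathbb P\Big[\Big|\frac{F^{-1}(U_j')}{p_jT_j}-1\Big|>\varepsilon\Big]<\infty. \tag{14}$$

The $U_j'$ may be dependent. Using fresh randomness for each $j$, draw $U_j$ from the conditional law of $U'_j$ given $(\mathbf P,T_1,\dots,T_j)$. Then
$$(\mathbf P,T_1,\dots,T_j,U_j)\overset{\rm d}=(\mathbf P,T_1,\dots,T_j,U_j'). \tag{15}$$
So $U_j$ is uniform, and it is independent of $(\mathbf P,T_1,\dots,T_{j-1})$ together with the randomness used in the earlier draws. These variables determine $U_1,\dots,U_{j-1}$. Thus the $U_j$ are i.i.d. and independent of $\mathbf P$.

By (15), the bound (14) also holds with $U_j$ in place of $U'_j$. Borel–Cantelli now gives (2) for $Z_j=F^{-1}(U_j)$.

*The costs.* We have $\mathbb EZ^{-\alpha}=\Gamma(a)/\Gamma(a+\alpha)<\infty$ and $\kappa-1=(\gamma-1)(1-\alpha)$.

If $\gamma\le1$, then $\kappa\le1$, so a standard exponential dominates $Z$. No exponential of smaller mean does, because $-\log(1-F(z))\sim z$. Hence $\lambda=1$, and Theorem 2(a) gives part (a).

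If $\gamma>1$, then $\kappa>1$, and Theorem 2(b) applies with $\chi=\alpha a/(\kappa(1-\alpha))=c/\kappa$. This is part (b).

*Absolute continuity.* Reweight the whole probability space by the density of the new law of $(W_i)$. The almost sure statements (1) and (2) persist, but the $Z_j$ need no longer be i.i.d.

Let $\mathbb Q$ be the product of the new law of $\mathbf P$ with $F^{\otimes\mathbb N}$. The new law of $(\mathbf P,(Z_j))$ has a density $g$ with respect to $\mathbb Q$, and $\mathbb E_{\mathbb Q}[g\mid\mathbf P]=1$. Apply reverse martingale convergence and Kolmogorov's zero–one law for each fixed $\mathbf P$, and then integrate. This gives
$$\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[g\mid\mathbf P,Z_{>k}]-1\big|\to0 .$$
By Lemma 1, we can adjoin i.i.d. $Z_j'\sim F$, independent of $\mathbf P$, with $Z'_j=Z_j$ for all large $j$ a.s. These satisfy (2). So the index and profile are unchanged, and Theorem 2 applies as before. □

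## C The quantile sampler for series representations

Consider a series representation from Section 2, with $F$ continuous and $\rho<\infty$. It produces triples $(w_i,\omega_i,t_i)$ of unnormalized weight, location and arrival time, in increasing order of $t_i$. The algorithm below uses only these triples. In particular, it never needs the total mass.

**Algorithm 1** Lazy quantile sampling

```
i = 0;  Q = empty priority queue of (time, position) pairs
for n = 1, 2, ... do
    while Q is empty or t_i < λ · (least time in Q) do
        i = i + 1
        instantiate (w_i, ω_i, t_i)
        insert (−log(1 − F(w_i t_i)) / w_i, i) in Q    ▷ First draw of atom i.
    end while
    remove the pair (s_n, l) with least time from Q
    X_n = ω_l
    insert (s_n + Exp(1) / w_l, l) in Q                ▷ Next draw of atom l.
end for
```

Given the measure, the first-draw times are independent exponentials with rates equal to the weights. The first-draw time of atom $l$ is at least $t_l/\lambda$. So, when the inner loop ends, no uninstantiated atom can be drawn before $s_n$. The output is therefore an exact sample.

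The stopping rule, together with the same lower bound on first-draw times, gives $t_{i-1}\le\lambda s_n$ at the $n$th draw. Multiply all times by the total mass. The number of instantiated atoms is then at most $1+\Psi(\lambda\sigma_n)$, which is asymptotic to $\rho K_n$ by (7) and (8). By Theorem 2, no exact program using this representation has a smaller limiting ratio.
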